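\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Limits of High-Dimensional Mean Tests for ARMA Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sum-type tests for the mean $\mu$ of a $p$-dimensional series of length $n$ aim at signals with $\|\mu\|^2$ of order $\sqrt p/n$. We determine when this order is attainable uniformly over ARMA dependence. The coordinates share an unknown filter of bounded $\ell_1$ norm, the cross-sectional covariance is bounded, and the innovations have bounded fourth moments. For AR or MA filters of fixed order, the minimax rate is $\sqrt p/n$ in every dimension. For ARMA$(k,k)$ filters and $n\ge 16k+8$, it is $p^{1-1/(4k+2)}/n$, with constants free of $k$. In particular it is $p^{5/6}/n$ for ARMA$(1,1)$. For fixed $k$, a closed-form statistic attains the rate. A test that is valid under ARMA$(1,1)$ needs signals of order $p^{3/4}/n$ even when the data are independent, and we find the exact limiting minimax error at that scale. If each coordinate has its own ARMA$(1,1)$ filter, the rate lies between $p/(n\log^2p)$ and $p/n$.
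\end{abstract}

\section{Introduction}

Large panels of financial, medical and environmental series are dependent across both coordinates and time. A test for their mean vector pools weak evidence from many coordinates. It pools their serial covariances as well, so a correlation that is harmless in one series can dominate the statistic. This paper asks how much power must be given up to keep such a test valid when the serial dependence is an unknown ARMA process.

For independent observations the theory is well developed. The sum-type tests of Bai and Saranadasa (1996) and Chen and Qin (2010) detect a mean whose squared norm exceeds the order $\sqrt p/n$, and this order is minimax (Baraud, 2002). Max-type tests, such as that of Cai et al.\ (2014), are designed for sparse means, which we do not study separately.

For dependent observations, three approaches to sum-type testing are relevant here. The first discards products at small lags, as in Wang and Shao (2020) and Zhang et al.\ (2025). The second projects out a few dynamic factors, as in Wang et al.\ (2026). The third estimates and subtracts the contribution of the autocovariances. Ayyala et al.\ (2017) did this for $M$-dependent Gaussian data, and Hu et al.\ (2025) did it for non-Gaussian linear processes whose coordinates share one filter $(b_k)$. Hu et al.\ obtain a normal null limit when $p=O(n)$ and the filter is fixed, with $b_k=o(k^{-5})$ and $\sum_k b_k\ne0$. They name MA$(q)$ and AR$(1)$ as examples. Every causal ARMA filter meets their decay condition too, so one may hope that their test, or a better one, keeps the order $\sqrt p/n$ uniformly over a bounded ARMA family.

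We show that this is possible for AR and MA families and impossible for mixed ones. We work in the model of Hu et al.\ (2025), with a bound on $\sum_k|b_k|$ and no restriction on $p/n$. For fixed orders $(a,q)$, the minimax rate for $\|\mu\|^2$ is
\[
p^{1-1/(4k+2)}/n,\qquad k=\min(a,q).
\]
The loss occurs whenever $p\to\infty$, and it persists for filters arbitrarily close to white noise. It is caused by autoregressive roots within $o(1/n)$ of one that nearly cancel against moving average roots. We also find the rate when the roots keep a given distance from the unit circle, and the exact minimax error for an ARMA$(1,1)$ null against independent data. Finally, we show that the common filter is essential. Without it, the ARMA$(1,1)$ assumption improves the trivial rate $p/n$ by at most a squared logarithm.

Several earlier ideas are close to ours. Nearly cancelling ARMA$(1,1)$ roots are a standard model for asset returns (Poterba and Summers, 1988; Andrews and Ploberger, 1996). In fixed dimension, Blough (1992), P\"otscher (2002) and Preinerstorfer and P\"otscher (2016) derive impossibility results from persistent components. In panels, Moon et al.\ (2007) and Kruiniger (2013) find fourth-root rates for inference on a unit root in the presence of incidental trends or effects. Song et al.\ (2026) establish identification for heterogeneous ARMA$(1,1)$ panels on compact parameter sets that exclude autoregressive unit roots and cancellation. Exponents produced by colliding components are known for finite mixtures (Chen, 1995; Heinrich and Kahn, 2018) and for super-resolution (Batenkov et al., 2021). To our knowledge, no minimax rate was known for the present problem.

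Section 2 gives the statistic and the theorems. Section 3 works through a finite-sample example, and Section 4 concludes. The proofs are in the Appendix.

\section{Our Methods}

\subsection{Test statistic}

Let $X_1,\dots,X_n\in\mathbb R^p$ be stationary with mean $\mu$. The hypotheses are
\[
H_0:\mu=0\quad\text{versus}\quad H_1:\|\mu\|^2\ge r .
\]
For an integer $A\ge0$, put $\ell=\lfloor n/(2A+4)\rfloor$ and $n_1=n-(A+1)\ell$. We compare one early block with $A+1$ late blocks:
\begin{equation}\label{uhat}
\hat u_j=\frac1{p\ell}\Big(\sum_{s=1}^{\ell}X_s\Big)^{\!\top}\Big(\sum_{t=1}^{\ell}X_{n_1+j\ell+t}\Big),\qquad j=0,\dots,A.
\end{equation}
The mean adds the same constant $v=\ell\|\mu\|^2/p$ to every $\E\hat u_j$. ARMA dependence adds a sum of decaying exponentials in $j$. Band exclusion relies on this second part being negligible. We estimate $v$ by extrapolating to $j=\infty$ instead.

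Let $\gamma\in[0,1]$ be a lower bound on the distance of the autoregressive roots from the unit circle, in units of $1/n$, as in Assumption 3 below. The choice $\gamma=0$ imposes no such bound. For an integer $m\ge0$, define
\begin{equation}\label{eps}
x_m=\max\{\gamma,\ p^{-1/(2m+2)}\},\qquad \varepsilon_m=p^{-1/2}x_m^{-m}.
\end{equation}
For autoregressive order $k\ge1$, take $A=2k$ and set
\[
\hat d_j=x_{2k}^{-j}\sum_{i=0}^j(-1)^i\binom ji\hat u_i,\qquad
\hat d=(\hat d_1,\dots,\hat d_k)^\top,\qquad \hat H=(\hat d_{i+j})_{i,j=1}^k.
\]
Our statistic is
\begin{equation}\label{Rhat}
\hat R=\frac p\ell\Big\{\hat d_0-\hat d^\top(\hat H^2+\varepsilon_{2k}^2I)^{-1}\hat H\hat d\Big\}.
\end{equation}
For fixed $k$ it takes $O(np)$ operations. For $k=1$ it does not involve $\gamma$:
\[
\hat R=\frac p\ell\bigg\{\hat u_0-\frac{(\hat u_0-\hat u_1)^2(\hat u_0-2\hat u_1+\hat u_2)}{(\hat u_0-2\hat u_1+\hat u_2)^2+1/p}\bigg\}.
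\]
Without the ridge term, the expression in braces in \eqref{Rhat} is the transformation of Shanks (1955). Ridge regularization of such extrapolations was studied by Scieur et al.\ (2016) in optimization. Here the differences are rescaled before they are penalized, so that the error matches our lower bound.

\subsection{Main results}

Fix constants $\mu_4\ge3$, $0<C_1<1<C_0$ and $K>1$.

\begin{description}
\item[Assumption 1.] $X_t=\mu+\Sigma^{1/2}Y_t$ with $Y_{t,j}=\sum_{k\ge0}b_kZ_{t-k,j}$. The $Z_{t,j}$ are i.i.d.\ with mean zero, variance one and fourth moment at most $\mu_4$.
\item[Assumption 2.] $\|\Sigma\|_2\le C_0$ and $\tr(\Sigma)/p\ge C_1$.
\item[Assumption 3.] The filter belongs to the class $\cB(a,q)$ defined by
\[
\sum_{k\ge0}b_kz^k=\frac{\vartheta(z)}{\prod_{i=1}^a(1-\phi_iz)},\qquad b_0=1,\qquad\sum_{k\ge0}|b_k|\le K,\qquad|\phi_i|<e^{-\gamma/n},
\]
where the numerator and denominator are real polynomials and $\deg\vartheta\le q$.
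\end{description}

Assumptions 1 and 2 are those of Hu et al.\ (2025) with the constants fixed. Assumption 3 bounds the spectral density and the long-run variance. The class $\cB(0,0)$ gives independent data.

We allow different orders under the two hypotheses, in order to measure also the cost of guarding against dependence that is absent. Define
\[
\cE(r)=\inf_\psi\Big\{\sup_{\mu=0,\ b\in\cB(a_0,q_0)}\E\psi+\sup_{\|\mu\|^2\ge r,\ b\in\cB(a_1,q_1)}\E(1-\psi)\Big\}.
\]
The infimum is over all tests. Both suprema also run over $\Sigma$ and the innovation law. For a fixed $\alpha\in(0,1)$, the minimax separation is $r^*=\inf\{r:\cE(r)\le\alpha\}$.

\begin{Thm}\label{main}
Let $m=\min(a_0,q_0)+\min(a_1,q_1)$. Under Assumptions 1--3, for all $p\ge1$, $\gamma\in[0,1]$ and $n\ge\max\{8(a_0+a_1+1),2q_0,2q_1\}$,
\[
c\,\frac{p\,\varepsilon_m}{n}\le r^*\le C\,\frac{p\,\varepsilon_m}{n}.
\]
The constant $c>0$ depends only on $\alpha,\mu_4,C_0,C_1,K$. The constant $C$ depends only on these and on $a_0,a_1$. If $\gamma=0$, $a_0\le q_0$ and $a_1\le q_1$, then $C$ is also free of the orders.
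\end{Thm}

For $\gamma=0$ the rate is $p^{1-1/(2m+2)}/n$. The main cases are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Dependence under $H_0$ & Dependence under $H_1$ & Order of $r^*$\\
\midrule
AR$(a)$ or MA$(q)$ & the same class & $p^{1/2}/n$\\
ARMA$(1,1)$ & none & $p^{3/4}/n$\\
ARMA$(1,1)$ & the same class & $p^{5/6}/n$\\
ARMA$(k,k)$ & none & $p^{1-1/(2k+2)}/n$\\
ARMA$(k,k)$ & the same class & $p^{1-1/(4k+2)}/n$\\
\bottomrule
\end{tabular}
\end{center}

For fixed orders with $m\ge1$ and $p\to\infty$, the rate $\sqrt p/n$ is attainable if and only if $\gamma$ stays bounded away from zero. At the other extreme, the rate $p/n$ is attained by $\|\bar X\|^2$ for every filter with $\sum|b_k|\le K$. When $\gamma=0$ and $n\ge16k+8$, the ARMA$(k,k)$ assumption improves on that order if and only if $k=o(\log p)$.

The lower bound uses Gaussian data, scalar matrices $\Sigma$, and filters with $\sum_{k\ge1}|b_k|\le\min(1/2,K-1)$. Each of these filters satisfies the conditions of Hu et al.\ (2025). The proof therefore has the following consequence as $n,p\to\infty$. Suppose a test is consistent for independent $N(\mu,I)$ data whenever $n\|\mu\|^2/\sqrt p\to\infty$. Then its largest null rejection probability over $\cB(1,1)$, with $\gamma=0$, tends to one. This is compatible with limit theorems for a fixed filter, but it shows that no such test can be uniformly valid.

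The upper bound in Theorem \ref{main} uses a minimum distance test. For a fixed order, \eqref{Rhat} suffices.

\begin{Thm}\label{est}
Fix $k\ge1$. Under Assumptions 1--3 with $b\in\cB(k,q)$ and $n\ge\max\{16k+8,2q\}$,
\[
\E\big|\hat R-\|\mu\|^2\big|\le C\varepsilon_{2k}\big(p/n+\|\mu\|^2\big),
\]
where $C$ depends only on $k,\mu_4,C_0,K$. Hence both errors of the test $\mathbf 1\{\hat R>r/2\}$ tend to zero, uniformly over this class, if $p\to\infty$ and $nr/(p\varepsilon_{2k})\to\infty$.
\end{Thm}

For the second row of the table we obtain the exact limit of the minimax error. Let $\Phi$ be the standard normal distribution function.

\begin{Thm}\label{sharp}
Let $\gamma=0$, $(a_0,q_0)=(1,1)$ and $(a_1,q_1)=(0,0)$. Under Assumptions 1--3, for every fixed $\varrho>0$, as $\min(n,p)\to\infty$,
\[
\cE\Big(\varrho\,\frac{p^{3/4}}n\Big)\longrightarrow2\Phi\Big(-\frac{\varrho^2}{6C_0^2(K^2-1)}\Big).
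\]
\end{Thm}

Thus the usual signal-to-noise ratio $n\|\mu\|^2/\sqrt p$ is replaced by $n^2\|\mu\|^4/p^{3/2}$. The last result drops the common filter.

\begin{Thm}\label{het}
Let $\gamma=0$, keep Assumption 2, and modify Assumption 1 so that each coordinate of $Y_t$ has its own filter in $\cB(1,1)$, under both hypotheses. Then, for all $n\ge1$ and $p>30/(1-\alpha)$,
\[
\frac{c\,p}{n\log^2p}\le r^*\le\frac{Cp}{n},
\]
where $c,C>0$ depend only on $\alpha,C_0,C_1,K$.
\end{Thm}

\section{A Finite-Sample Example}\label{ex}

Under the null, let the coordinates be independent. Let each be the sum of $N(0,\sigma^2)$ white noise and an independent stationary Gaussian AR$(1)$ process with variance $\tau^2$ and coefficient $\phi\in(0,1)$. The sum has a filter $(1-\vartheta_1z)/(1-\phi z)$ with $|\vartheta_1|<1$, and its innovation variance lies in $[\sigma^2,\sigma^2+\tau^2]$.

The lag-one autocovariance is positive and has the sign of $(\phi-\vartheta_1)(1-\phi\vartheta_1)$. Hence $\phi>\vartheta_1$ and every $b_k$ is positive. Evaluating the spectral density at frequency zero gives
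\begin{equation}\label{l1}
\Big(\sum_k|b_k|\Big)^2\le1+\frac{2\tau^2}{\sigma^2(1-\phi)}.
\end{equation}

Under the alternative, draw $\mu\sim N(0,\tau_1^2I)$, where $\tau_1^2=\tau^2n^{-2}\sum_{s,t\le n}\phi^{|s-t|}$, and let the $X_t$ be independent $N(\mu,\sigma^2I)$. The $n\times n$ covariance matrices of one coordinate in the two models differ by $\Delta=(\tau_1^2-\tau^2\phi^{|s-t|})_{s,t}$.

For $s,t$ independent and uniform on $\{1,\dots,n\}$, we have $\Var|s-t|=(n^2-1)(n^2+2)/(18n^2)$. The map $h\mapsto\phi^h$ is $(1-\phi)$-Lipschitz on the nonnegative integers, so
\begin{equation}\label{frob}
\|\Delta\|_F\le n\tau^2(1-\phi)\sqrt{(n^2+1)/18}.
\end{equation}
The two sides are asymptotically equivalent if $n\to\infty$ and $n(1-\phi)\to0$.

Take $(n,p)=(250,300)$, one of the simulation sizes of Hu et al.\ (2025), with $\sigma^2=1$, $\tau^2=0.002$ and $\phi=0.9995$. Under the null, every autocorrelation at a nonzero lag is below $0.002$, and $\sum|b_k|\le3$. Under the alternative, the usual noncentrality $n\|\mu\|^2/\sqrt{2p}$ has mean above $5.8$. Yet \eqref{frob} and Lemma \ref{tv} bound the total variation distance between the models by $0.091$. Any test with level $0.05$ at this one null therefore has average power at most $0.141$.

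\section{Conclusion}

With a common ARMA filter of bounded $\ell_1$ norm, the best uniform rate of a mean test is set by the number of root pairs that can nearly cancel and by their distance from the unit circle. For fixed orders, a distance of order $1/n$ preserves the independent-data rate in every dimension. Without such a margin, each additional pair raises the exponent of $p$.

We have not determined the logarithmic factor in Theorem \ref{het}, or exact constants beyond Theorem \ref{sharp}. Our lower bounds use Gaussian innovations, so they do not apply to a model restricted to one non-Gaussian law.

\appendix

\section{Notations}

Write $\eta=p^{-1/2}$, $\theta=n\|\mu\|^2/p$ and $g_h=\sum_kb_kb_{k+h}$. Put
\[
\delta_0=\min\{1/2,\ K-1,\ C_0-1,\ 1-C_1\}.
\]
For a sequence $u=(u_j)_{j\ge0}$, let $(Su)_j=u_{j+1}$ and $\|u\|_1=\sum_j|u_j|$. Constants $c,C$ may change from line to line.

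We use the standard bound for two priors. Let $P_0$ be a mixture of null laws. Let $P_1$ be a mixture of laws with filters in the alternative class, where the prior probability of $\|\mu\|^2<r$ is at most $\beta$. Then
\begin{equation}\label{lecam}
\cE(r)\ge1-\TV(P_0,P_1)-\beta.
\end{equation}

\section{Important Lemmas}

\begin{Lem}\label{var}
Under Assumptions 1--3, for any real $n\times n$ matrix $W$,
\[
\Var\Big(p^{-1}\sum_{s,t}W_{st}X_s^\top X_t\Big)\le C\|W\|_F^2(1+\theta)/p.
\]
The part that is linear in $\mu$ has variance at most $C\|W\|_F^2\theta/p$. Here $C$ depends only on $\mu_4,C_0,K$.
\end{Lem}

\begin{proof}
The matrix $B=(b_{t-u})_{1\le t\le n,\,u\le n}$, with $b_k=0$ for $k<0$, has operator norm at most $K$. The quadratic part of the statistic is a form in the $Z_{u,j}$ with matrix $p^{-1}B^\top WB\otimes\Sigma$. The variance of such a form is at most $\mu_4+1$ times the squared Frobenius norm of its matrix. That squared norm is at most $K^4C_0^2\|W\|_F^2/p$. The linear part is $p^{-1}\sum_t\{(W+W^\top)\mathbf 1\}_t\,\mu^\top\Sigma^{1/2}Y_t$. Its variance is at most $4n\|W\|_F^2K^2C_0\|\mu\|^2/p^2$.
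\end{proof}

In particular, $\Var(\hat u_j)\le C(1+\theta)/p$.

\begin{Lem}\label{rec}
Let Assumptions 1--3 hold with $b\in\cB(a,q)$, and let $n\ge\max\{2A+4,2q\}$. Then $\E\hat u_j=v+u_j$, where $u=(u_j)_{j\ge0}$ is free of $\mu$ and
\[
\|u\|_1\le C_0K^2,\qquad\prod_{i=1}^a(S-w_i)u=0,\qquad w_i=\phi_i^\ell .
\]
There is $c_0=c_0(a,A,K)>0$ such that $1-|w_i|\ge c_0\gamma$ for every $i$, and $1-|w_i|\ge c_0$ for all but at most $\min(a,q)$ indices.
\end{Lem}

\begin{proof}
Define $u_j=p^{-1}\tr(\Sigma)\sum_h(1-|h-n_1-j\ell|/\ell)_+\,g_h$ for all $j\ge0$. For each $h$ the weights sum over $j$ to at most one, and $\sum_{h\ge0}|g_h|\le K^2$. This bounds $\|u\|_1$.

Only lags $h>n/2\ge q$ occur, and at these lags $\prod_i(S-\phi_i)g=0$. The polynomial $\prod_i(z-\phi_i)$ divides $\prod_i(z^\ell-\phi_i^\ell)$, which gives the recurrence for $u$. Since $\ell\ge n/(4A+8)$, we have $1-|w_i|\ge1-e^{-\gamma/(4A+8)}\ge c_0\gamma$.

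The last claim needs proof only when $q<a$. If it failed, there would be a sequence of filters along which $q+1$ of the $|\phi_i|$ tend to one. On the closed unit disc,
\[
|\vartheta(z)|\le K\prod_i|1-\phi_iz|.
\]
Pass to a subsequence on which the $\phi_i$ and the coefficients of $\vartheta$ converge. The inequality holds in the limit, so the limiting $\vartheta$ has at least $q+1$ zeros on the circle, counted with multiplicity. This contradicts $\deg\vartheta\le q$ and $\vartheta(0)=1$.
\end{proof}

The next lemma limits how well a summable sequence of exponentials can imitate a constant. It needs no separation between the $w_i$, and its constant is only exponential in their number.

\begin{Lem}\label{stab}
Let $A\ge1$, $\|u\|_1\le1$ and $\prod_{i=1}^A(S-w_i)u=0$, where $|w_i|<1$. There is an absolute constant $c_*>0$ such that, for $0<v\le1/(2A)$,
\[
\sum_{j=0}^A|u_j-v|\ge c_*^A\,v\prod_{i=1}^A\max\{Av,\,1-|w_i|\}.
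\]
\end{Lem}

\begin{proof}
Put $U(z)=\sum_ju_jz^j$, $Q(z)=\prod_i(1-w_iz)$ and
\[
G(z)=1-\frac{(1-z)U(z)}v=(1-z)\sum_{j\ge0}\Big(1-\frac{u_j}v\Big)z^j .
\]
By the recurrence, $QU$ is a polynomial of degree less than $A$. Hence $QG$ is a polynomial of degree at most $A$, determined by $Q$ and the first $A+1$ coefficients of $G$. The coefficients of $Q$ have absolute sum at most $2^A$, so
\begin{equation}\label{QG}
|Q(x)G(x)|\le\frac{2^{A+1}}v\sum_{j=0}^A|u_j-v|,\qquad0\le x\le1.
\end{equation}
We look for a point of $J=[1-2Av,\,1-Av]$ at which $G$ is not too small.

Let $F(z)=G(z)/[2\{1+(1-z)/v\}]$. In the unit disc, $\operatorname{Re}(1-z)\ge0$ and $|G(z)|\le1+|1-z|/v$, so $|F|\le1$. At $x_*=1-v/2$ we have $|G(x_*)|\ge1/2$ and $|F(x_*)|\ge1/6$. Factor $F=F_1F_2$, where $F_1$ is a Blaschke product with at most $A$ zeros, and $F_2$ has no zeros in the open disc and satisfies $|F_2|\le1$.

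Harnack's inequality for $-\log|F_2|$ gives, for $x\in J$,
\[
-\log|F_2(x)|\le\frac{1+x_*}{1-x_*}\cdot\frac{1-x}{1+x}\,\log6\le8A\log6 .
\]
For a zero $\zeta$ of $F_1$ and $x\in J$,
\[
|1-\bar\zeta x|=|1-x^2+x(x-\bar\zeta)|\le4Av+|x-\zeta|.
\]
The average over $J$ of $\log(|1-\bar\zeta x|/|x-\zeta|)$ is therefore at most $2\int_0^{1/2}\log(1+4/t)\,dt<4$. So some $x\in J$ has $|F_1(x)|\ge e^{-4A}$. At that point,
\[
|G(x)|\ge|F(x)|\ge(6^8e^4)^{-A},\qquad |Q(x)|\ge\prod_i(1-|w_i|x)\ge\prod_i\max\{Av,1-|w_i|\}.
\]
Substituting these bounds in \eqref{QG} proves the lemma.
\end{proof}

\begin{Lem}\label{fac}
Let $e=(e_h)_{h\ge0}$ be real, with $\|e\|_1\le\delta_0/2$ and $\prod_{i=1}^k(S-\phi_i)e=0$, where $0\le\phi_i<\exp(-\gamma/n)$. Then there are $b\in\cB(k,k)$ and $\sigma^2\in[1-\delta_0,1+\delta_0]$ such that $\sigma^2g_h=\mathbf 1\{h=0\}+e_h$ for all $h\ge0$. Moreover $\sum_{j\ge1}|b_j|\le\delta_0$.
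\end{Lem}

\begin{proof}
On the unit circle, $f(z)=1+\sum_{h\in\mathbb Z}e_{|h|}z^h$ takes values in $[1-\delta_0,1+\delta_0]$. By the recurrence, $f(z)\prod_i|1-\phi_iz|^2$ is a trigonometric polynomial of degree at most $k$. The Fej\'er--Riesz theorem writes it as $\sigma^2|\vartheta(z)|^2$. Here $\vartheta$ is real, has degree at most $k$, has no zeros in the closed disc, and satisfies $\vartheta(0)=1$.

Let $b(z)=\vartheta(z)/\prod_i(1-\phi_iz)$. Then $\log f=\log\sigma^2+\log b(z)+\log b(1/z)$. Averaging over the circle bounds $\sigma^2$. The Fourier coefficients of $\log f$ have absolute sum at most $-\log(1-\delta_0)$, so those of $\log b$ have absolute sum at most half of this. Exponentiating gives $\sum_{j\ge1}|b_j|\le(1-\delta_0)^{-1/2}-1\le\delta_0$.
\end{proof}

\begin{Lem}\label{tv}
If $V_0,V_1\succeq\lambda I$ with $\lambda>0$, then
\[
\TV\{N(0,V_0)^{\otimes p},N(0,V_1)^{\otimes p}\}\le\sqrt{p/8}\,\|V_1-V_0\|_F/\lambda .
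\]
\end{Lem}

\begin{proof}
Let $\Delta=V_1-V_0$ and $V_t=V_0+t\Delta$. The Kullback--Leibler divergence of $N(0,V_t)$ from $N(0,V_0)$ vanishes at $t=0$ together with its derivative. Its second derivative is $\frac12\tr\{(V_t^{-1}\Delta)^2\}\le\|\Delta\|_F^2/(2\lambda^2)$. Integrate twice and apply Pinsker's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Part 1: the lower bound}

Take Gaussian innovations, and draw $\mu\sim N(0,\tau^2I)$ under the alternative. Here $n\tau^2=c_1\varepsilon_m$ with $c_1\le\delta_0/(24e)$. The prior adds $\tau^2$ to every entry of the $n\times n$ covariance matrix of each coordinate. We construct two filters whose autocovariances differ by almost this constant.

Suppose first that $m\ge1$. Let $k_i=\min(a_i,q_i)$, $k'=\max(k_0,k_1)$ and $k''=\min(k_0,k_1)$. Set
\[
y=\max\{\gamma/m,\ \eta^{1/(m+1)}/(6e)\},\qquad\omega=my/n .
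\]
Then $\omega\ge\gamma/n$ and $0<6\omega<1$. Let $N$ be a sum of $m$ independent geometric variables on $\{1,2,\dots\}$, of which $k'$ have success probability $\omega$ and $k''$ have success probability $6\omega$. Since $(6e/m)^m\le e^6$,
\begin{equation}\label{flat}
P(N\le n)\le\binom nm(6\omega)^m\le(6ey)^m\le e^6x_m^m .
\end{equation}

We split the survival function of $N$ between the two hypotheses. Its generating function is $(1-\E z^N)/(1-z)$. Apply Cauchy's formula and substitute $z=1/(1-\lambda)$. This gives $P(N>h)=s'_h+s''_h$ for $h\ge0$, where $s'_h$ and $s''_h$ are the residues at $\omega$ and $6\omega$ of
\[
-\frac{(1-\lambda)^h}{\lambda}\Big(\frac{\omega}{\omega-\lambda}\Big)^{k'}\Big(\frac{6\omega}{6\omega-\lambda}\Big)^{k''}.
\]
Both sequences are real, and $(S-1+\omega)^{k'}s'=0$ and $(S-1+6\omega)^{k''}s''=0$.

On the circle $|\lambda-6\omega|=3\omega$, the product of the last two factors has modulus at most $2^{k''-k'}\le1$. On the same circle, $|\lambda|\ge3\omega$ and $|1-\lambda|\le1-3\omega$. Thus $|s''_h|\le(1-3\omega)^h$. Since $\sum_hP(N>h)=\E N\le m/\omega$, both $\|s'\|_1$ and $\|s''\|_1$ are at most $2m/\omega$. Also $\varepsilon_m\le\eta^{1/(m+1)}\le6ey$, so
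\[
\tau^2\cdot2m/\omega=2c_1\varepsilon_m/y\le\delta_0/2 .
\]

Rename the sequences $s^{(0)},s^{(1)}$ so that $s^{(i)}$ has a recurrence of order $k_i$. Apply Lemma \ref{fac} to $\tau^2s^{(0)}$ for the null and to $-\tau^2s^{(1)}$ for the alternative. In each case take $\Sigma=\sigma^2I$. Both models satisfy Assumptions 1--3.

After integrating out $\mu$, the coordinates are i.i.d.\ $N(0,V_0)$ under the null and i.i.d.\ $N(0,V_1)$ under the alternative. We have $V_0,V_1\succeq I/2$ and
\[
(V_1-V_0)_{st}=\tau^2P(N\le|s-t|).
\]
By \eqref{eps} and \eqref{flat}, $\|V_1-V_0\|_F\le c_1e^6\eta$. If $m=0$, white noise under both hypotheses gives the same bound. By Lemma \ref{tv}, the total variation distance is at most $c_1e^6$.

Finally, $P(\chi_p^2<c_2p)\le(ec_2)^{p/2}\le\sqrt{ec_2}$ for $c_2<1/e$. By \eqref{lecam},
\[
\cE(c_1c_2\,p\varepsilon_m/n)\ge1-c_1e^6-\sqrt{ec_2}.
\]
This exceeds $\alpha$ for small $c_1,c_2$, chosen without reference to the orders.

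\subsubsection{Part 2: the upper bound}

Let $L=16C_0K^2/\alpha$. Since $\E\,n\|\bar X-\mu\|^2/p\le C_0K^2$, the test that rejects when $n\|\bar X\|^2/p>L/4$ has size at most $\alpha/4$. Its type II error is at most $\alpha/4$ when $\theta>L$.

Now suppose $\theta\le L$, and take $A=a_0+a_1$ in \eqref{uhat}. By Lemma \ref{var} and Markov's inequality, with probability at least $1-\alpha/4$,
\[
\sum_{j=0}^A|\hat u_j-\E\hat u_j|\le t_0:=C_2(A+1)\eta,
\]
where $C_2$ is free of the orders. Reject also when the $\ell_1$ distance from $(\hat u_j)_{j\le A}$ to the set of its possible null expectations exceeds $t_0$. The combined test has size at most $\alpha/2$.

Let $u^{(0)}$ and $u^{(1)}$ be the sequences of Lemma \ref{rec} for an arbitrary null and an arbitrary alternative. It suffices to show that
\[
d:=\sum_{j=0}^A|v+u_j^{(1)}-u_j^{(0)}|\ge3t_0\qquad\text{when }C\varepsilon_m\le\theta\le L.
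\]
The sequence $(u^{(0)}-u^{(1)})/L$ has norm at most one. It satisfies a recurrence of order $A$ whose roots $w_i$ are those of the two models together. Also $\theta/(4A+8)\le v\le\theta/(2A+4)$. Lemma \ref{stab}, applied with $v/L$, gives
\begin{equation}\label{dist}
d\ge c^{A+1}\,\theta\prod_{i=1}^A\max\{\theta,1-|w_i|\},
\end{equation}
with $c$ free of the orders. For $A=0$ this holds because $d=v$.

If $\gamma=0$ and $a_i\le q_i$ for $i=0,1$, then $A=m$ and $d\ge(c\theta)^{m+1}$. The numbers $\{3C_2(m+1)\}^{1/(m+1)}$ are bounded in $m$. Hence $d\ge3t_0$ once $\theta\ge C\eta^{1/(m+1)}=C\varepsilon_m$, with $C$ free of the orders.

In general, Lemma \ref{rec} and \eqref{dist} give $d\ge c'\theta\max(\theta,\gamma)^m$, where $c'$ may depend on $a_0,a_1$. Either $x_m=\gamma$ or $x_m=\varepsilon_m$. So $\theta\ge C\varepsilon_m$ with $C\ge1$ implies $\max(\theta,\gamma)\ge x_m$ and $d\ge c'C\eta$. This is at least $3t_0$ for large $C$. \qed

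\subsection{Proof of Theorem \ref{est}}

Write $x=x_{2k}$, $\varepsilon=\varepsilon_{2k}$ and $D=(I-S)/x$. Let $u$ be the sequence of Lemma \ref{rec}.

\subsubsection{Part 1: deterministic weights}

We construct a real polynomial $W(\lambda)=1+\sum_{j=1}^k\omega_j^*\lambda^j$ such that
\begin{equation}\label{oracle}
\|\omega^*\|\le C,\qquad|(D^lW(D)u)_0|\le C\varepsilon\quad(0\le l\le k).
\end{equation}
With $\lambda_i=(1-w_i)/x$, the recurrence reads $\prod_i(D-\lambda_i)u=0$. If $x=\gamma$, then every $|\lambda_i|\ge c_0$. In that case $W(\lambda)=\prod_i(1-\lambda/\lambda_i)$ has bounded coefficients and $W(D)u=0$.

Otherwise $x=\varepsilon$. Take $W(\lambda)=\prod_{|\lambda_i|>1}(1-\lambda/\lambda_i)$, which is real and has bounded coefficients. The operator
\[
T=(I+D)^{-1}=x\sum_{j\ge0}(1+x)^{-j-1}S^j
\]
is a contraction on $\ell_1$. It satisfies $DT=I-T$ and $|(Ty)_0|\le x\|y\|_1$.

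The sequence $y=D^lW(D)u$ is annihilated by $\prod_{|\lambda_i|\le1}(D-\lambda_i)$. Hence $y=\Pi y$, where
\[
\Pi=I-\prod_{|\lambda_i|\le1}\{I-(1+\lambda_i)T\}.
\]
This is a polynomial in $T$ with bounded coefficients and no constant term, so we may write $\Pi=T\Pi_1$ with $\|\Pi_1\|\le C$. Therefore
\[
y=\Pi^{2k+1}y=T\,\Pi_1^{2k+1}\{T^{2k}D^lW(D)\}u .
\]
Since $l+\deg W\le2k$, the operator in braces is a polynomial in $T$ with bounded coefficients. It follows that $|y_0|\le Cx\|u\|_1$, which proves \eqref{oracle}.

\subsubsection{Part 2: estimated weights}

We have $\E\hat d_j=v\mathbf 1\{j=0\}+(D^ju)_0$. Put $\xi=1+\varepsilon^{-1}\max_{j\le2k}|\hat d_j-\E\hat d_j|$. By Lemma \ref{var} and \eqref{eps}, $\E\xi^2\le C(1+\theta)$. By \eqref{oracle},
\[
|\hat d_0+\hat d^\top\omega^*-v|+\|\hat d+\hat H\omega^*\|\le C\xi\varepsilon .
\]
Let $\hat\omega$ minimize $\|\hat d+\hat H\omega\|^2+\varepsilon^2\|\omega\|^2$, so that $\ell\hat R/p=\hat d_0+\hat d^\top\hat\omega$. Comparison with $\omega^*$ gives $\|\hat d+\hat H\hat\omega\|\le C\xi\varepsilon$ and $\|\hat\omega\|\le C\xi$. Since $\hat H$ is symmetric,
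\[
\hat d^\top(\hat\omega-\omega^*)=\hat\omega^\top(\hat d+\hat H\omega^*)-\omega^{*\top}(\hat d+\hat H\hat\omega).
\]
Thus $|\ell\hat R/p-v|\le C\xi^2\varepsilon$. Taking expectations and using $\ell\ge n/(8k+8)$ gives the stated bound. The claim about the test follows from Markov's inequality and $\varepsilon\le p^{-1/(4k+2)}\to0$. \qed

\subsection{Proof of Theorem \ref{sharp}}

Put $\kappa=(K^2-1)/2$, $\theta_0=\varrho p^{-1/4}$ and $\nu=\varrho^2/(12\kappa C_0^2)$. The claimed limit is $2\Phi(-\nu)$. Fix $\delta\in(0,1/10)$.

\subsubsection{Part 1: the lower bound}

Use the two models of Section \ref{ex} with
\[
n\tau^2=(1+\delta)\theta_0,\qquad\sigma^2=C_0-\tau^2,\qquad1-\phi=\tau^2/(\kappa\sigma^2).
\]
By \eqref{l1} they satisfy Assumptions 1--3 for large $p$. Since $n(1-\phi)\to0$, we have $\tau_1^2/\tau^2\to1$. So the prior probability of $\theta\ge\theta_0$ tends to one.

The null covariance matrix $V_0$ of one coordinate satisfies $\|V_0-C_0I\|_2\to0$. Let $\lambda_i$ be the eigenvalues of $V_0^{-1}\Delta$. The asymptotic equality in \eqref{frob} gives
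\[
\frac p2\sum_i\lambda_i^2\to s^2,\qquad s=2(1+\delta)^2\nu,
\]
and in particular $\max_i|\lambda_i|=O(\eta)$. Under the null, the log likelihood ratio is distributed as
\[
\frac12\sum_{j\le p}\sum_{i\le n}\Big\{\frac{\lambda_i}{1+\lambda_i}\chi_{ij}^2-\log(1+\lambda_i)\Big\},
\]
with independent $\chi_1^2$ variables. By Lyapunov's theorem it converges to $N(-s^2/2,s^2)$. Hence $1-\TV\to2\Phi(-s/2)$. Apply \eqref{lecam} and let $\delta\to0$.

\subsubsection{Part 2: the upper bound}

Define
\[
Q_0=\frac1{p(n-1)}\sum_{s\ne t}X_s^\top X_t,\qquad
Q_1=\frac1{p(n-1)}\sum_{s\ne t}\frac{(n+1)/3-|s-t|}{n}X_s^\top X_t .
\]
Up to a factor, $Q_0$ is the statistic of Hu et al.\ (2025). The weights in $Q_1$ sum to zero, so its expectation is free of $\mu$. Put $t_1=\theta_0^2/(36\kappa C_0)$. We reject on the event
\[
\mathcal A=\{Q_0\ge(1-\delta)\theta_0,\ Q_1\le t_1\},
\]
and also when the test of Theorem \ref{main} with $\alpha=\delta$ rejects. The latter test adds at most $\delta$ to the size. It has type II error at most $\delta$ when $\theta\ge C_\delta p^{-1/4}$.

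Let $Q_1^\circ$ be $Q_1$ computed from the vectors $\Sigma^{1/2}Z_t$. Its variance is
\[
\{1+o(1)\}\tr(\Sigma^2)/(9p^2)\le\{1+o(1)\}(t_1/\nu)^2 .
\]
We use the following consequence of de Jong (1987). Consider a symmetric quadratic form with zero diagonal in independent standardized variables with bounded fourth moments. It is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero. For $Q_1^\circ$ the ratio is at most $C_0/(C_1\sqrt p)$, so the result applies along every parameter sequence.

\emph{Type II error.} Let $\theta_0\le\theta\le C_\delta p^{-1/4}$. By Lemma \ref{var}, $Q_0=\theta+O_p(\eta)$ and $Q_1=Q_1^\circ+o_p(\eta)$. Hence $P(\mathcal A^c)\le\Phi(-\nu)+o(1)$.

\emph{Type I error.} Take any sequence of null parameters. We may pass to subsequences. For $k,h\ge1$,
\[
b_k=\beta\phi^{k-1},\qquad|\beta|\le(K-1)(1-|\phi|),\qquad g_h=g_1\phi^{h-1},\qquad g_1=\beta+\frac{\beta^2\phi}{1-\phi^2}.
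\]
Write $\bar Q_i=\E Q_i$, so that $Q_i=\bar Q_i+O_p(\eta)$. If $\bar Q_0<(1-2\delta)\theta_0$, then $P(\mathcal A)\to0$. Assume therefore that $\bar Q_0\ge(1-2\delta)\theta_0$. We have
\[
\frac{\bar Q_1}{\bar Q_0}=\frac{n+1}{3n}-\frac{M(\phi)}n,\qquad
M(\phi)=\frac{\sum_{h=1}^{n-1}h(n-h)\phi^{h-1}}{\sum_{h=1}^{n-1}(n-h)\phi^{h-1}} .
\]

For $\phi<0$, the denominator equals $\sum_{j=1}^{n-1}(1-\phi^j)/(1-\phi)\ge(n-1)/4$. The numerator times $(1-\phi)^2$ is a polynomial whose coefficients have absolute sum $4(n-1)$. So $|M(\phi)|\le16$.

On $[0,1)$ the function $M$ is increasing, because it is the mean of an exponential family. For fixed $\zeta>0$,
\[
\frac{M(1-\zeta/n)}n\to\frac{\int_0^1t(1-t)e^{-\zeta t}\,dt}{\int_0^1(1-t)e^{-\zeta t}\,dt}<\frac13 .
\]
Consequently, if $\zeta_n=n(1-\phi)$ stays bounded away from zero, then $\bar Q_1\ge c\theta_0$ for large $n$. Since $t_1=O(\eta)=o(\theta_0)$, we get $P(\mathcal A)\to0$.

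It remains to treat $\zeta_n\to0$. The expansion $\phi^{h-1}=1-(h-1)\zeta_n/n+O(\zeta_n^2)$ gives $\bar Q_1/\bar Q_0=\{1+o(1)\}\zeta_n/18$. The bound on $\beta$ gives $g_1\le\kappa(1-\phi)$, and so $\bar Q_0\le nC_0g_1\le\kappa C_0\zeta_n$. Therefore
\[
\bar Q_1\ge\{1-o(1)\}\frac{\bar Q_0^2}{18\kappa C_0}\ge\{2-o(1)\}(1-2\delta)^2t_1 .
\]
The matrix $B$ in Lemma \ref{var} differs from its white noise version by a matrix of squared Frobenius norm $n\sum_{k\ge1}b_k^2\le(K-1)^2\zeta_n\to0$. The variance bound in that proof then gives $Q_1=\bar Q_1+Q_1^\circ+o_p(\eta)$. Hence
\[
P(\mathcal A)\le\Phi\big(-\{2(1-2\delta)^2-1\}\nu\big)+o(1).
\]
Adding the two errors and letting $\delta\to0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{het}}

The bound $\E\,n\|\bar X-\mu\|^2/p\le C_0K^2$ remains valid, and it gives $r^*\le Cp/n$ as before. For the lower bound we use priors with matching moments, as in Lepski et al.\ (1999), built from Chebyshev polynomials, as in Wu and Yang (2019). The moments matched here are those of the rate of decay. Put
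\[
J=\lceil2\log_2p\rceil,\qquad\zeta_*=(4J)^{-2},\qquad n\tau^2=\delta_0\zeta_*/4 .
\]
Let $\Delta_\zeta=(\tau^2e^{-\zeta|s-t|/n})_{s,t\le n}$ and $G_\zeta=N(0,I+\Delta_\zeta)$. For $\zeta\in[\zeta_*,1]$,
\[
\sum_{h\ge0}\tau^2e^{-\zeta h/n}\le2n\tau^2/\zeta\le\delta_0/2 .
\]
By Lemma \ref{fac}, $G_\zeta$ is then the law of an admissible centered coordinate. The law $G_0$ is that of white noise plus a $N(0,\tau^2)$ mean.

\subsubsection{Part 1: polynomial approximation}

The density of $G_\zeta$ with respect to $N(0,I)$ is $\Lambda(\Delta_\zeta)$, where
\[
\Lambda(\Delta)(y)=\exp\big\{-\tfrac12\tr\log(I+\Delta)+\tfrac12y^\top\Delta(I+\Delta)^{-1}y\big\}.
\]
For real symmetric $\Delta,\Delta'$ of norm below $1/10$, a Gaussian integral under $N(0,I)$ gives
\[
\E\{\Lambda(\Delta)\Lambda(\Delta')\}=\exp\{-\tfrac12\tr\log(I-\Delta\Delta')\}.
\]
Both sides are analytic on complex symmetric matrices of norm below $1/10$, so the identity extends to them.

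For complex $|\zeta|\le2$ we have $\|\Delta_\zeta\|_F\le n\tau^2e^2<1/10$. Therefore
\[
\E|\Lambda(\Delta_\zeta)|^2=\det(I-\Delta_\zeta\Delta_\zeta^*)^{-1/2}\le0.99^{-1/2}.
\]
By Cauchy's formula, the $j$th Taylor coefficient of $\zeta\mapsto\Lambda(\Delta_\zeta)$ has $L_1$ norm at most $2^{1-j}$. The Taylor polynomial of degree $J$ thus has $L_1$ error at most $2^{1-J}$ for every $\zeta\in[0,1]$.

\subsubsection{Part 2: the two priors}

Let $\zeta_0,\dots,\zeta_J$ be the extremal points of the Chebyshev polynomial of degree $J$ on $[\zeta_*,1]$. Let $\omega_i$ be the Lagrange weights for extrapolating from these points to zero. The weights sum to one and alternate in sign. Applying them to the Chebyshev polynomial gives
\[
\sum_i|\omega_i|=\cosh\Big(J\log\frac{4J+1}{4J-1}\Big)\le\cosh(2/3)<2 .
\]
The extrapolation is exact in degree $J$. By Part 1, the signed measure $G_0-\sum_i\omega_iG_{\zeta_i}$ has $L_1$ norm at most $6\cdot2^{-J}$.

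Let $\omega_i^\pm$ be the positive and negative parts of $\omega_i$, and put $\Omega=\sum_i\omega_i^+=1+\sum_i\omega_i^-\le3/2$. Draw the parameters of the coordinates independently, with $\Sigma$ diagonal.
\begin{itemize}
\item Under the null, a coordinate has law $G_{\zeta_i}$ with probability $\omega_i^+/\Omega$.
\item Under the alternative, it has law $G_{\zeta_i}$ with probability $\omega_i^-/\Omega$. With probability $1/\Omega$ it is white noise with a $N(0,\tau^2)$ mean.
\end{itemize}
The laws of the full sample are within total variation distance $3p2^{-J}\le3/p$. Under the alternative prior, each coordinate of $\mu$ has second moment at least $2\tau^2/3$ and fourth moment at most $3\tau^4$. Chebyshev's inequality gives $P(\|\mu\|^2<p\tau^2/3)\le27/p$. By \eqref{lecam},
\[
\cE(p\tau^2/3)\ge1-30/p>\alpha .
\]
Since $\tau^2=\delta_0/(64nJ^2)$, the lower bound follows. \qed

\end{document}
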